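# Implicit Function Theorems without a Bound on the Inverse Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit function theorems for γ-G inverse differentiable mappings assume that the inverse derivatives are bounded uniformly on a ball. We ask whether anything survives without this bound. For continuous mappings into a finite-dimensional space and γ < 1, an implicit function theorem still holds on a dense open set. For every separable infinite-dimensional target, it can fail at every point. The main result is an injective 1-Lipschitz mapping of ℓ₂ into a compact subset of ℓ₂ which has an invertible Gâteaux derivative at every point. Each derivative is an orthogonal operator up to a perturbation of rank at most one.

**Key Words.** γ-G inverse differentiability, implicit function theorems, Gâteaux derivatives, compact mappings, Nash spirals.

## 1. Introduction

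This paper deals with the boundedness hypothesis in the implicit function theorems of Bian (Ref. 1). Those theorems rest on the γ-G inverse derivative $\Gamma(x)$ of Bian and Webb (Ref. 2), which extends a notion of Welsh (Ref. 3). They require

$$\|\Gamma(x)y\|\le M\|y\|,\quad\text{with one constant } M \text{ for all } x \text{ in a ball}. \tag{1}$$

For a bounded linear surjection between Banach spaces, such a bound comes from Baire's theorem. It is natural to ask whether the same happens for nonlinear mappings, at least on some ball. In its weakest form, the question is this: if a continuous mapping has an inverse derivative at every point, must its range have an interior point?

The theorems for Gâteaux differentiable mappings do not decide this. A locally uniform bound on right inverses of the derivative is assumed by Cramer and Ray (Ref. 4), by Ekeland (Ref. 5), and by Hamamdjiev and Zlateva (Ref. 6). In Theorem 10 of Ref. 7, it follows from a restriction on the oscillation of the derivative.

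The closest counterexamples known to us concern a single point. Example 4.1 of Ref. 6 and Proposition D.33 of Ref. 8 give continuously Gâteaux differentiable mappings of Hilbert space whose derivative at the origin is the identity and which are not invertible near the origin. Feng and Li (Ref. 9) give a nonopen $C^1$ mapping with exactly one critical point. It is also easy to make the derivative of a compact mapping invertible at one point, as $x\mapsto(2^{-n}\sin(2^nx_n))_n$ shows. By Ref. 10, there are uniformly small smooth mappings of $\ell_2$ with everywhere surjective derivative, but these mappings are open.

We first show that (1) can be dispensed with on a dense open set when the target is finite dimensional. This includes continuous set-valued mappings with compact values. Next, we show that this property characterizes the finite-dimensional spaces among separable Banach spaces. Our main result, Theorem 3.3, answers the question negatively under much stronger assumptions. The mapping is an injective 1-Lipschitz self-map of $\ell_2$, its Gâteaux derivative is an isomorphism at every point, and the inequality in (1) holds with $M=1$ on a residual set. Nevertheless, its whole range is relatively compact. We know of no earlier continuous mapping between Banach spaces with everywhere invertible Gâteaux derivative whose range has empty interior.

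The construction uses the spirals of Nash (Ref. 11) and a codimension-one corrugation in the spirit of Kuiper (Ref. 12). The new point is a rule for alternating them which makes every limiting derivative both injective and surjective.

## 2. γ-Gâteaux Inverse Differentiability without Bounds

All spaces are real. We write $B_X(x,r)$ for an open ball, $\overline B_X$ for the closed unit ball, and $d(y,D)$ for the distance from $y$ to a set $D$. The Gâteaux derivative $\mathrm Df(x)$ is always a bounded linear operator, and the difference quotients converge in norm. A continuous, Gâteaux differentiable mapping $f$ is *continuously Gâteaux differentiable* if $(x,e)\mapsto \mathrm Df(x)e$ is continuous.

**Definition 2.1.** See Ref. 1. Let $X,Y$ be Banach spaces, let $\Omega\subset X$ be open, and let $F:\Omega\to2^Y$. A mapping $\Gamma(x):Y\to X$ is a *γ-G inverse derivative* of $F$ at $x$ if, for each $y\in Y$ and all small $h>0$,

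$$F(x)+hy+o(h)\subset F(x+h\Gamma(x)y)+h\gamma\|y\|\overline B_Y .$$

The remainder may depend on $x$ and $y$.

If $f$ is single-valued and $\mathrm Df(x)$ is onto, then any right inverse of $\mathrm Df(x)$, linear or not, is a 0-G inverse derivative.

We say that $F$ has the *descent property* with constant $\sigma>0$ on an open set $O\subset\Omega$ if, for each $x\in O$ and $y\notin F(x)$, there are points $x'$ arbitrarily close to $x$ with

$$d(y,F(x'))<d(y,F(x))-\sigma\|x'-x\|. \tag{2}$$

The next proposition is a category argument. Cases (b) and (c) are routine; we record them because they mark the limits of Theorem 3.3.

**Proposition 2.1.** Let $X,Y$ be Banach spaces and let $\Omega\subset X$ be open. Let $F:\Omega\to2^Y$ have nonempty compact values and be continuous for the Hausdorff distance. Assume one of the following:

(a) $\dim Y<\infty$, and at each $x\in\Omega$ the mapping $F$ has a $\gamma(x)$-G inverse derivative with $\gamma(x)<1$.

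(b) $F$ is single-valued and Fréchet differentiable, and every $\mathrm DF(x)$ is onto.

(c) $F$ is single-valued and continuously Gâteaux differentiable, and every $\mathrm DF(x)$ is bijective.

Then there is a dense open set $\Omega_0\subset\Omega$, each point of which has a neighborhood on which $F$ has the descent property.

**Proof.** Consider (a) and (b) first. Let $A_m$ be the set of $x\in\Omega$ such that, for each unit vector $y$, there is $e\in X$ with $\|e\|\le m$ and

$$x+he\in\Omega,\qquad F(x)+hy\subset F(x+he)+(1-1/m)h\overline B_Y,\qquad 0<h\le 1/m. \tag{3}$$

These sets cover $\Omega$. In case (a), put $\varepsilon=(1-\gamma(x))/3$ and fix a finite $\varepsilon$-net of the unit sphere of $Y$. Given $y$, take a net point $y'$ within $\varepsilon$ of $y$ and put $e=\Gamma(x)y'$. Since the net is finite, the inclusion in (3) holds with $\gamma(x)+2\varepsilon<1$ in place of $1-1/m$, for all $h$ below a number independent of $y$. In case (b), the open mapping theorem gives solutions of $\mathrm DF(x)e=y$ bounded independently of $y$, and the Fréchet remainder is uniform on bounded sets.

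Let $O_m$ be the interior of $\Omega\cap\overline{A_m}$. By Baire's theorem, $\Omega_0=\bigcup_mO_m$ is dense in $\Omega$. Let $x\in O_m$, $a=d(y,F(x))>0$, and $0<h<\min\{a,1/m\}$. By continuity, there is $x_1\in A_m$ with

$$\|x_1-x\|\le mh,\qquad h<a_1:=d(y,F(x_1))<a+h/(2m).$$

Let $p\in F(x_1)$ be nearest to $y$. Apply (3) at $x_1$ to the unit vector $(y-p)/a_1$, and put $x'=x_1+he$. Then $\|x'-x\|\le2mh$ and

$$d(y,F(x'))\le a_1-h+(1-1/m)h<a-h/(2m).$$

This gives (2) with $\sigma=1/(4m^2)$.

In case (c), the sets $\{x\in\Omega:\ \|e\|\le m\|\mathrm DF(x)e\|\text{ for all }e\}$ are relatively closed and cover $\Omega$. So the union of their interiors is dense. In the interior of the $m$th set, (2) holds with $\sigma=1/(2m)$ and $x'=x+h\,\mathrm DF(x)^{-1}(y-F(x))$, for small $h>0$. □

In (c), bijectivity cannot be weakened to surjectivity.

**Proposition 2.2.** For every separable Banach space $Y$, there is a Lipschitz, continuously Gâteaux differentiable mapping $f:\ell_1\to Y$ with relatively compact range such that $\mathrm Df(x)$ is onto for every $x$.

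**Proof.** Let $(a_k,b_k)_{k\ge1}$ be dense in $\overline B_Y\times\overline B_Y$. Put $\theta_k=2^kx_{2k}$ and

$$f(x)=\sum_{k\ge1}2^{-k}\big[(\sin\theta_k)a_k-(\cos\theta_k)b_k+(\arctan x_{2k-1})a_k\big].$$

The series converges uniformly and its terms have bounded finite-dimensional ranges. Hence $f(\ell_1)$ is totally bounded. The mapping is 2-Lipschitz. By dominated convergence, it is continuously Gâteaux differentiable, with

$$\mathrm Df(x)e=\sum_{k\ge1}\Big[e_{2k}c_k+\frac{2^{-k}e_{2k-1}}{1+x_{2k-1}^2}\,a_k\Big],\qquad c_k=(\cos\theta_k)a_k+(\sin\theta_k)b_k .$$

Suppose that $A=\mathrm Df(x)$ is not onto. Then there are unit functionals $y_n^*$ with $\|A^*y_n^*\|_\infty\to0$. The odd coordinates give $y_n^*(a_k)\to0$ for each $k$, so $y_n^*\to0$ weak\*. Choose successively $m$, $a\in\overline B_Y$, $n$, and $b\in\overline B_Y$ such that

$$\|A^*y_m^*\|<\tfrac1{10},\quad y_m^*(a)>\tfrac9{10},\quad \|A^*y_n^*\|<\tfrac1{10},\quad |y_n^*(a)|<\tfrac1{10},\quad y_n^*(b)>\tfrac9{10}.$$

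By density, we may take $(a,b)=(a_k,b_k)$ for some $k$. From $|y_n^*(c_k)|<1/10$ we get $|\sin\theta_k|<2/9$, and so $|\cos\theta_k|>9/10$. Then $|y_m^*(c_k)|>81/100-2/9>1/10$, a contradiction. □

## 3. Implicit Function Theorems

We begin with the positive result. The passage from descent to solvability is the usual one, as in Refs. 1 and 5.

**Theorem 3.1.** Let $F$ and $\Omega_0$ be as in Proposition 2.1. For each $x_0\in\Omega_0$, there is $\sigma>0$ with the following property. Let $U$ be a metric space, let $u_0\in U$, and let $G:\Omega\times U\to Y$ satisfy:

(H1) On a fixed neighborhood of $x_0$, every $G(\cdot,u)$ is Lipschitz with the same constant $l<\sigma$.

(H2) $d(0,F(x_0)+G(x_0,u))\to0$ as $u\to u_0$.

Then, for every $u$ near $u_0$, there is $x_u\in\Omega$ with

$$0\in F(x_u)+G(x_u,u),\qquad \|x_u-x_0\|\le\frac{d(0,F(x_0)+G(x_0,u))}{\sigma-l}.$$

**Proof.** Let $\sigma$ be a descent constant near $x_0$. Choose $r>0$ so that the descent property and (H1) hold on $B_X(x_0,2r)$. Put $\psi(x)=d(-G(x,u),F(x))$, where $u$ is so close to $u_0$ that $\psi(x_0)<(\sigma-l)r$. Ekeland's variational principle on $x_0+r\overline B_X$ gives $x_u$ with

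$$(\sigma-l)\|x_u-x_0\|\le\psi(x_0),\qquad \psi(x_u)\le\psi(x)+(\sigma-l)\|x-x_u\|$$

for all $x$ in this ball. In particular, $x_u$ is interior to the ball. If $\psi(x_u)>0$, apply (2) at $x_u$ with $y=-G(x_u,u)$. By (H1), we obtain $x'$ in the ball with $\psi(x')<\psi(x_u)-(\sigma-l)\|x'-x_u\|$, a contradiction. □

**Theorem 3.2.** Let $Y$ be a separable Banach space. Consider all continuous mappings $f$ from Banach spaces into $Y$ which have, at each point, a γ-G inverse derivative with some $\gamma<1$. The following statements are equivalent:

(i) $\dim Y<\infty$.

(ii) Every such $f$ is an open mapping on some dense open subset of its domain.

(iii) The range of every such $f$ has nonempty interior.

**Proof.** For (i)⇒(ii), apply Theorem 3.1 at each $x_0\in\Omega_0$ with $U=Y$, $u_0=f(x_0)$, and $G(x,u)=-u$. Clearly, (ii) implies (iii). If (iii) holds, Proposition 2.2 gives a compact subset of $Y$ with nonempty interior, and (i) follows. □

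In Proposition 2.2, the domain is $\ell_1$ and the derivatives are only required to be surjective. We turn to invertible derivatives on Hilbert space, for which we need two finite-dimensional constructions.

We write $a\otimes a$ for the operator $e\mapsto\langle e,a\rangle a$. A scalar, vector, or operator field on a Euclidean space is called *BUC* if it is bounded and uniformly continuous. Composing a finite-dimensional BUC field with a function continuous on the closure of its range gives a BUC field. By mollification, a BUC field is a uniform limit of smooth fields with bounded derivatives of all orders. A mapping is *admissible* if it is bounded, of class $C^1$, and has BUC derivative. Inequalities involving fields are meant at every point.

The first construction is one stage of Nash's scheme (Ref. 11).

**Proposition 3.1.** Let $E$ be a Euclidean space, let $Q$ be a BUC field of positive semidefinite operators on $E$, and let $\eta>0$. Then there are $N$ and an injective admissible mapping $g:E\to\mathbb R^N$, whose last component is zero, such that

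$$\|g\|\le\eta,\qquad \|(\mathrm Dg)^*\mathrm Dg-Q\|\le\eta^2 .$$

**Proof.** Cover the closure of the range of $Q$ by finitely many open balls of radius $\eta^2/3$ with positive semidefinite centers $Q_j$. Take a subordinate continuous partition of unity $(\chi_j^2)$. Then $\sum_j\chi_j(Q)^2Q_j$ is within $\eta^2/3$ of $Q$. Write each $Q_j$ as a sum of operators $\xi\otimes\xi$, and mollify the functions $\chi_j(Q)$. We obtain finitely many vectors $\xi_i$ and smooth functions $a_i$, bounded together with their derivatives, such that

$$\Big\|Q-\sum_ia_i^2\,\xi_i\otimes\xi_i\Big\|\le\eta^2/2 .$$

For $\lambda>0$, put $g_i(x)=\lambda^{-1}a_i(x)(\cos\lambda\langle\xi_i,x\rangle,\ \sin\lambda\langle\xi_i,x\rangle)$. Then

$$(\mathrm Dg_i)^*\mathrm Dg_i=a_i^2\,\xi_i\otimes\xi_i+\lambda^{-2}\nabla a_i\otimes\nabla a_i .$$

Let the components of $g$ be those of all the $g_i$, the functions $\lambda^{-1}\arctan x_j$ for all coordinates $x_j$ of $E$, and a final zero. Any large $\lambda$ will do. □

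The second construction prescribes the product of the derivative and its adjoint in the opposite order, at the cost of a rank-one defect.

**Proposition 3.2.** Let $E,Z$ be Euclidean spaces with $\dim Z\ge2$, and let $\delta>0$. Let $R$ be a BUC field, defined on $E$, of self-adjoint operators on $Z$ with $0\le R\le I$. Then there are a Euclidean space $S$, an admissible mapping $h:E\times S\to Z$, and a BUC field $w:S\to Z$ of unit vectors such that, with $q(x,s)=R(x)^{1/2}w(s)$,

$$\|h\|\le\delta,\qquad\|\mathrm D_xh\|\le\delta,\qquad\|\mathrm D_sh(\mathrm D_sh)^*+q\otimes q-R\|\le\delta .$$

Moreover, $\mathrm D_sh$ is onto at every point, and $w$ maps every ball of radius $\delta$ onto the unit sphere of $Z$.

**Proof.** Let $e_0,\dots,e_n$ be an orthonormal basis of $Z$. For angles $\theta_1,\dots,\theta_n$, put $w_0=e_0$ and

$$w_j=\cos\theta_j\,w_{j-1}+\sin\theta_j\,e_j,\qquad \nu_j=\partial w_j/\partial\theta_j=-\sin\theta_j\,w_{j-1}+\cos\theta_j\,e_j .$$

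By induction, $\nu_1,\dots,\nu_n,w_n$ is an orthonormal basis, $\|\partial w_j/\partial\theta_i\|\le1$, and $w_n$ ranges over the whole unit sphere.

Let $S=\mathbb R^n\times\mathbb R^{n+1}$, with points $s=(s',s'')$. Substitute $\theta_j=\lambda^js'_j$, and put $w=w_n$ and $\varphi=\sum_{j=1}^n\lambda^{-j}w_j$. Since $w_j$ depends only on $\theta_1,\dots,\theta_j$, we have, uniformly as $\lambda\to\infty$,

$$\varphi=O(1/\lambda),\qquad\partial\varphi/\partial s'_i=\nu_i+O(1/\lambda),\qquad \mathrm D\varphi(\mathrm D\varphi)^*=I-w\otimes w+O(1/\lambda).$$

Let $L$ be a mollification of $R^{1/2}$ with $\|L\|\le1$ and $\|L-R^{1/2}\|\le\delta/4$. Define

$$h(x,s)=L(x)\varphi(s')+\lambda^{-1}\sum_{j=0}^n(\arctan s''_j)e_j .$$

The last sum makes $\mathrm D_sh$ onto. Since $R^{1/2}(I-w\otimes w)R^{1/2}=R-q\otimes q$, the three estimates hold for large $\lambda$. Finally, any prescribed angles modulo $2\pi$ can be reached by moving $s'$ a distance at most $\pi\sum_{j\ge1}\lambda^{-j}$, which is less than $\delta$ for large $\lambda$. □

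**Theorem 3.3.** Let $H=\ell_2$. There is an injective 1-Lipschitz mapping $f:H\to H$ with the following properties:

(i) $f(H)$ is relatively compact.

(ii) At every $x\in H$, the Gâteaux derivative $\mathrm Df(x)$ exists and is an isomorphism of $H$ onto $H$.

(iii) The operator $I-\mathrm Df(x)^*\mathrm Df(x)$ has rank at most one for every $x$, and is zero for a residual set of $x$.

(iv) $x\mapsto\mathrm Df(x)$ is continuous for the weak operator topology.

Consequently, there is a residual set of $y\in H$ for which the equation $f(x)=f(x_0)+uy$ has no solution $x$, whatever $x_0\in H$ and the real number $u\ne0$ may be.

**Proof.** We enlarge a finite Jacobian matrix alternately by rows and by columns. Adding columns leaves a rank-one defect $q_k$ in the target, which we cannot control. Adding rows leaves a rank-one defect $v_k$ in the domain, which we choose. The rule is to put as much of $v_k$ into a new coordinate as $q_k$ has in the newest coordinates of the target.

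*Step 1. The induction.* Put

$$\varepsilon_k=4^{-k},\qquad c_k=(1+3\varepsilon_k)^{-1/2},\qquad C_k=\prod_{j\ge k}c_j .$$

Then $1/2<C_k<1$ and $C_k\to1$. We construct strictly increasing chains $E_1\subset E_1'\subset E_2\subset E_2'\subset\cdots$ and $\{0\}=Z_0\subset Z_1\subset\cdots$ of subspaces of $H$, each spanned by a finite initial segment of the standard basis. Let $P_k$ be the orthogonal projection onto $Z_k$.

At stage $k$, we have an admissible mapping $f_k:E_k\to Z_k$, whose derivative $M_k$ is onto at every point, and a BUC field $q_k:E_k\to Z_k$, such that

$$\|q_k\|\le1,\qquad\|M_kM_k^*+q_k\otimes q_k-I_{Z_k}\|\le\varepsilon_k . \tag{4}$$

We start with $E_1=Z_1=\mathbb R$, $f_1=\varepsilon_1\arctan$, and $q_1=1$.

Given stage $k$, use compactness to choose $\tau_k\in(0,\varepsilon_k]$ with

$$M_k(x)M_k(x)^*\ge\tau_k^2I_{Z_k},\qquad\text{for }\|x\|\le k. \tag{5}$$

Let $W_k$ be obtained by applying the function $t\mapsto\max\{t,\tau_k^2\}$ to the operator $M_kM_k^*$ on $Z_k$, and put $V_k=W_k^{-1/2}M_k$. Then

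$$\|V_k\|\le1,\qquad M_k^*M_k=V_k^*W_kV_k,\qquad\|W_k+q_k\otimes q_k-I_{Z_k}\|\le2\varepsilon_k . \tag{6}$$

For $\|x\|\le k$, the operator $V_k^*V_k$ is the orthogonal projection onto the range of $M_k^*$.

Let $z_k$ be the first basis vector outside $E_k$, and let $E_k'=E_k\oplus\mathbb Rz_k$. Operators on $E_k$ are extended by zero on $z_k$. Define

$$\beta_k=\|(P_k-P_{k-1})q_k\|,\qquad\alpha_k=(1-\beta_k^2)^{1/2},\qquad b_k=V_k^*q_k,$$

$$v_k=\alpha_kb_k+\beta_kz_k,\qquad\xi_k=\beta_kb_k-\alpha_kz_k,\qquad Q_k=(I_{E_k}-V_k^*V_k)+\xi_k\otimes\xi_k . \tag{7}$$

All these fields are BUC, $\|v_k\|\le1$, and $Q_k\ge0$. Since $v_k\otimes v_k+\xi_k\otimes\xi_k=b_k\otimes b_k+z_k\otimes z_k$, we have

$$M_k^*M_k+Q_k+v_k\otimes v_k-I_{E_k'}=V_k^*(W_k+q_k\otimes q_k-I_{Z_k})V_k . \tag{8}$$

By (6), the right-hand side has norm at most $2\varepsilon_k$.

Put $\rho_0=\delta_0=1$. Choose $\rho_k\in(0,\rho_{k-1}/2]$ such that

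$$\|v_k(x)-v_k(x')\|\le\varepsilon_k,\qquad\text{whenever }\|x-x'\|\le\rho_k, \tag{9}$$

and then choose

$$0<\eta_k\le\min\{\varepsilon_k\tau_k,\ \varepsilon_k\rho_k,\ \delta_{k-1}/2\}. \tag{10}$$

Apply Proposition 3.1 on $E_k'$ to $Q_k$ and $\eta_k$. Place the values of the resulting mapping $g_k$ in the next block of target coordinates. This defines $Z_{k+1}$, with $g_k:E_k'\to Z_{k+1}\ominus Z_k$. Put

$$\Phi_k=c_k(f_k+g_k):E_k'\to Z_{k+1},\qquad T_k=\mathrm D\Phi_k .$$

By (8), the operator $c_k^{-2}T_k^*T_k$ is within $3\varepsilon_k$ of $I_{E_k'}-v_k\otimes v_k$. Therefore,

$$\|T_k\|\le1,\qquad\|T_k^*T_k+v_k\otimes v_k-I_{E_k'}\|\le6\varepsilon_k,\qquad P_kT_k=c_kM_k . \tag{11}$$

Since $\Phi_k$ is continuous and injective, we can choose $0<\delta_k\le\min\{\eta_k/2,\varepsilon_{k+1}/4\}$ such that

$$\|\Phi_k(x)-\Phi_k(x')\|>8\delta_k,\quad\text{if }x,x'\in E_k',\ \ \|x\|,\|x'\|\le k,\ \ \|x-x'\|\ge1/k. \tag{12}$$

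Apply Proposition 3.2 to $R_k=I_{Z_{k+1}}-T_kT_k^*$ and $\delta_k$, obtaining $S_k$, $h_k$, and a unit field $w^{(k)}$. Identify $S_k$ with the next block of domain coordinates, and put

$$E_{k+1}=E_k'\oplus S_k,\qquad f_{k+1}=\Phi_k+h_k,\qquad q_{k+1}=R_k^{1/2}w^{(k)} .$$

The derivative $M_{k+1}=[\,T_k+\mathrm D_xh_k,\ \mathrm D_sh_k\,]$ is onto. It satisfies (4) at stage $k+1$, because the error is at most $3\delta_k+\delta_k^2\le\varepsilon_{k+1}$. This completes the induction. We also note that

$$\|M_{k+1}e-T_ke\|\le\delta_k\|e\|,\qquad e\in E_k' . \tag{13}$$

*Step 2. The limit mapping.* From now on, all mappings and fields are regarded as defined on $H$, by composition with the orthogonal projection onto their domain. Each term of the sequence $\eta_1,\delta_1,\eta_2,\delta_2,\dots$ is at most half the preceding one, and

$$C_{k+1}f_{k+1}=C_kf_k+C_kg_k+C_{k+1}h_k .$$

Hence $C_kf_k$ converges uniformly to a mapping $f$, and

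$$\|f-C_kf_k\|\le2\eta_k,\qquad\|f-C_{k+1}\Phi_k\|\le2\delta_k . \tag{14}$$

By (11), $f$ is 1-Lipschitz. It is a uniform limit of bounded mappings with finite-dimensional range, so (i) holds. If $x\ne x'$, then (12) applies to their projections for large $k$. Together with (14) and $C_{k+1}>1/2$, this gives $f(x)\ne f(x')$.

*Step 3. Differentiability.* Let $e\in E_k'$ and $p\in Z_{k+1}$. The values of $g_j$ are orthogonal to $p$ for $j>k$, so

$$\langle f,p\rangle=C_{k+1}\langle\Phi_k,p\rangle+\sum_{j\ge k}C_{j+1}\langle h_j,p\rangle .$$

For $j\ge k$, the derivative of $h_j$ in the direction $e$ has norm at most $\delta_j\|e\|$. So the series can be differentiated term by term in this direction, and the result is continuous in $x$.

For fixed $x$, this gives a bilinear form in finitely supported vectors $e,p$. It is bounded by $\|e\|\|p\|$, because $f$ is 1-Lipschitz. It therefore equals $\langle A(x)e,p\rangle$ for a contraction $A(x)$, and $A(\cdot)$ is continuous for the weak operator topology. If $\Pi_k$ denotes the orthogonal projection onto $E_k'$, then

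$$\|P_{k+1}A\,\Pi_k-C_{k+1}T_k\|\le2\delta_k .$$

Using also $M_k^*=c_k^{-1}T_k^*P_k$, we obtain, at each $x$,

$$T_ke\to Ae\quad\text{and}\quad M_k^*y\to A^*y\quad\text{in norm, for all }e,y\in H. \tag{15}$$

Fix $x$ and a finitely supported unit vector $e$. The quotients $\Delta_t=(f(x+te)-f(x))/t$ are bounded, so they converge weakly to $A(x)e$ as $t\to0$. For small $t\neq0$, choose $k$ with $\rho_{k+1}<|t|\le\rho_k$; then $e\in E_k'$. If $x'$ lies on the segment from $x$ to $x+te$, then (9) and (11) give

$$\|T_k(x')e\|^2\le\|T_k(x)e\|^2+14\varepsilon_k .$$

By (13), by (14) at index $k+1$, and by (10),

$$\|\Delta_t\|\le\frac{\|f_{k+1}(x+te)-f_{k+1}(x)\|}{|t|}+\frac{4\eta_{k+1}}{\rho_{k+1}}\le\big(\|T_k(x)e\|^2+14\varepsilon_k\big)^{1/2}+\delta_k+4\varepsilon_{k+1}.$$

As $t\to0$, we have $k\to\infty$, and (15) yields $\limsup\|\Delta_t\|\le\|A(x)e\|$. In a Hilbert space, this inequality and weak convergence imply norm convergence. Since $f$ is Lipschitz, the convergence extends by density to every $e\in H$. Thus $\mathrm Df(x)=A(x)$, and (iv) holds.

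*Step 4. Recursions for the defects.* In Steps 4–6, we fix $x$ and evaluate all fields at $x$. From (4), (11), and (15),

$$\|Ae\|^2=\|e\|^2-\lim_k\langle v_k,e\rangle^2,\qquad\|A^*y\|^2=\|y\|^2-\lim_k\langle q_k,y\rangle^2 . \tag{16}$$

Taking weak cluster points $v$ of $(v_k)$ and $q$ of $(q_k)$, we get

$$A^*A=I-v\otimes v,\qquad AA^*=I-q\otimes q . \tag{17}$$

This proves the rank assertion in (iii).

For $p\in Z_k$, the definition of $q_{k+1}$, together with (11) and (4), gives

$$\langle q_{k+1},p\rangle^2\le\langle R_kp,p\rangle=\|p\|^2-c_k^2\|M_k^*p\|^2\le\langle q_k,p\rangle^2+4\varepsilon_k\|p\|^2 .$$

Hence $\langle P_kq_{k+1},p\rangle\le|\langle q_k,p\rangle|+2^{1-k}\|p\|$. The right-hand side is the support function of the compact convex set $[-q_k,q_k]+2^{1-k}\overline B_{Z_k}$. So there is $\mu_k\in[-1,1]$ with

$$\|P_kq_{k+1}-\mu_kq_k\|\le2^{1-k}. \tag{18}$$

Since $\|q_{k+1}\|^2=\|P_kq_{k+1}\|^2+\beta_{k+1}^2$, it follows that

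$$\beta_{k+1}^2=\big(\|q_{k+1}\|^2-\|q_k\|^2\big)+(1-\mu_k^2)\|q_k\|^2+O(2^{-k}).$$

The first term on the right telescopes. Therefore,

$$\sum_k\beta_k^2<\infty\iff\sum_k(1-\mu_k^2)\|q_k\|^2<\infty . \tag{19}$$

For $e\in E_k'$, we use (6), (13), and (11), in this order, to obtain

$$\langle b_{k+1},e\rangle^2=\langle q_{k+1},V_{k+1}e\rangle^2\le(1+2\varepsilon_{k+1})\|e\|^2-\|M_{k+1}e\|^2\le\langle v_k,e\rangle^2+7\varepsilon_k\|e\|^2 .$$

Since $z_{k+1}\perp e$, it follows that

$$\langle v_{k+1},e\rangle^2\le(1-\beta_{k+1}^2)\langle v_k,e\rangle^2+7\varepsilon_k\|e\|^2,\qquad e\in E_k' . \tag{20}$$

*Step 5. If $\sum_k\beta_k^2=\infty$, then $A$ is orthogonal.* We use an elementary fact. If $t_k\ge0$ and $t_{k+1}\le(1-a_k)t_k+r_k$, where $a_k\in[0,1]$, $\sum a_k=\infty$, $r_k\ge 0$, and $\sum r_k<\infty$, then $t_k\to0$.

By (20), $\langle v_k,e\rangle\to0$ for every finitely supported $e$, so $v=0$. By (19), $\sum_k(1-|\mu_k|)=\infty$. For finitely supported $p$ and large $k$, (18) gives

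$$|\langle q_{k+1},p\rangle|\le|\mu_k|\,|\langle q_k,p\rangle|+2^{1-k}\|p\| .$$

Hence $q=0$ as well, and $A$ is orthogonal by (17).

*Step 6. If $\sum_k\beta_k^2<\infty$, then $A$ is invertible.* We first show that $A^*$ is injective. Let $\|y\|=1$ and $s_k=\|M_k^*y\|$. Consider $k\ge\|x\|$ so large that $P_ky\ne0$. By (5),

$$s_k\ge\tau_k\|P_ky\|>0 .$$

Put

$$m=M_k^*y/s_k,\qquad d=\alpha_km+\beta_k\langle m,b_k\rangle z_k\in E_k' .$$

Then $\|d\|\le1$, $V_k^*V_km=m$, and $\langle d,\xi_k\rangle=0$. By (7), $Q_kd=0$, and therefore $\|\mathrm Dg_k\,d\|\le\eta_k$. Also, $\langle M_kd,y\rangle=\alpha_ks_k$. With (13), this yields

$$s_{k+1}\ge\langle M_{k+1}d,y\rangle\ge c_k\alpha_ks_k-\eta_k-\delta_k .$$

We iterate this inequality from $k$ onward and use (15) and (10):

$$\|A^*y\|\ge s_k\prod_{j\ge k}c_j\alpha_j-2\eta_k\ge\tau_k\Big(\|P_ky\|\prod_{j\ge k}c_j\alpha_j-2\varepsilon_k\Big).$$

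Because $\sum_j\beta_j^2<\infty$, the expression in parentheses tends to 1 as $k\to\infty$. Thus $A^*y\ne0$. By (17), we must have $\|q\|<1$. So $A^*$ is bounded below, and $A$ is onto.

Suppose now that $Ae=0$ for a unit vector $e$. By (16), $\|v_k\|\to1$. Since $\|v_k\|^2\le\|q_k\|^2+\beta_k^2$, we also have $\|q_k\|\to1$. Then (19) gives $\sum_k(1-\mu_k^2)<\infty$. By (18), for $k>n$,

$$|\langle q_k,q_n\rangle|\ge\|q_n\|^2\prod_{j\ge n}|\mu_j|-2^{2-n}.$$

The right-hand side tends to 1 as $n\to\infty$. By (16), $\|A^*q_n\|\to0$, which is impossible because $A^*$ is bounded below. Hence $A$ is injective. Steps 5 and 6 together prove (ii).

*Step 7. The residual sets.* Let $p$ be the last basis vector of $Z_{k+1}$. The last component of $g_k$ is zero, so $T_k^*p=0$ and $R_k^{1/2}p=p$ at every point. By Proposition 3.2, any $x\in H$ can be moved by at most $\delta_k$, in the coordinates of $S_k$, to a point where $w^{(k)}=p$. At that point, $q_{k+1}=p$ and $\beta_{k+1}=1$.

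Hence each open set $\{x:\beta_k(x)>1/2\text{ for some }k\ge n\}$ is dense. Step 5 applies on the intersection of these sets. This completes (iii).

Finally, the closure $K$ of $f(H)-f(H)$ is compact, so $\bigcup_n[-n,n]K$ is meager in $H$. For $y$ outside this set, the equation $f(x)-f(x_0)=uy$ forces $u=0$. □

**Remark 3.1.** Theorem 3.3 cannot be strengthened in any of the following three ways. By Proposition 2.1(b) and Theorem 3.1, $f$ cannot be Fréchet differentiable throughout a ball. By Proposition 2.1(c), the weak operator topology in (iv) cannot be replaced by the strong one. Lastly, $\|\mathrm Df(x)^{-1}\|$ must be unbounded on every ball, since a bound would give the descent property there. So the rank in (iii) cannot be zero throughout a ball.

**Remark 3.2.** If a Banach space $X$ is isomorphic to $\ell_2\oplus X_1$, then $f\oplus I$ gives an injective Lipschitz self-map of $X$ with everywhere invertible Gâteaux derivative and nowhere dense range. This applies to all infinite-dimensional Hilbert spaces and to $L_p[0,1]$ for $1<p<\infty$. We do not know whether every infinite-dimensional Banach space has such a self-map.
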